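# Bilinear form tests without the information equality: how many fits are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the information equality, the bilinear form test of $q$ restrictions needs two fits of the model and no matrix. We ask how many fits are needed when the equality fails. The setting is regular M-estimation with i.i.d. data and a possibly nonsmooth criterion. Tests may reach the data only through reweighted, tilted or restricted fits and through pointwise evaluations of the criterion. To match the local power of the sandwich Wald test, $q$ such calls are necessary in the worst case and $q+1$ are sufficient. To come within $\varepsilon$ of that power, $O(\sqrt\kappa\log(\nu/\varepsilon))$ calls suffice, whatever the number of restrictions. Here $\kappa$ measures the failure of the equality and $\nu$ is a condition number of the restrictions. For fixed $\nu$, $\kappa\ge2$, small $\varepsilon$ and large $q$, this order cannot be improved. The sample size tends to infinity with the dimensions held fixed.

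## 1. Introduction

This paper determines what it costs to make a bilinear form ($BF$) test robust to misspecification. The attraction of the gradient statistic of Terrell (2002) is that it uses no information matrix. Crudu and Osorio (2020) carried it over to extremum estimation with nonlinear hypotheses, but their statistics keep this feature only under the information equality. Otherwise they require the full sandwich matrix, as do the versions in Lemonte (2013) and Gárate et al. (2026). This is a serious requirement when the Hessian is expensive or when, as in quantile regression, it involves an unknown density.

We count the refits needed to replace the sandwich in regular i.i.d. M-estimation, taking the local power of the sandwich Wald test as the benchmark. Matching the benchmark exactly takes $q$ or $q+1$ calls to the optimizer in the worst case, however slight the permitted failure of the equality. If a power loss $\varepsilon$ is tolerated, the dependence on $q$ disappears. A randomized $BF$ test then needs $O(\sqrt\kappa\log(\nu/\varepsilon))$ fits, where $\kappa$ and $\nu$ are the condition number bounds defined in Section 2. It keeps its asymptotic level even if these bounds are wrong. For $\kappa\ge2$, small $\varepsilon$ and large $q$, every test built from such calls needs order $\sqrt\kappa\log(1/\varepsilon)$ of them. This covers the bootstrap, the jackknife and numerical differentiation.

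Variances have been obtained from refits before. Honoré and Hu (2017) use one-dimensional refits, Kallus and McInerney (2022) tilt a likelihood, and Deng et al. (2025) difference a profile criterion. Our construction with $q+1$ fits is close to the last two. Lam (2022) obtains valid intervals from a few bootstrap fits, at the price of extra width. Our two-fit statistic is essentially that of Vuong (1989), whose limit for smooth nested models appears in Shi (2015).

Chebyshev iteration and randomized trace estimation (Hutchinson, 1989) are standard numerical tools. Lower bounds on matrix-vector products are known for linear regression (Braverman et al., 2020) and for trace estimation and sampling (Chewi et al., 2023), and we adapt a simulation idea from the latter. Those bounds do not apply directly here, because a test need not solve any of these problems. The contributions of this paper are the test whose cost does not grow with $q$ and the two lower bounds for tests.

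Section 2 presents the statistics and Section 3 gives the main theorem. Section 4 concludes. Proofs are in the appendices.

## 2. Test statistics built from refits

Let $z_1,\dots,z_n$ be i.i.d. with law $P$. For $\beta\in\mathcal B\subset\mathbb R^p$, write $\rho_i(\beta)=\rho(\beta;z_i)$ and $Q(\beta)=E\rho_1(\beta)$. Let $\widehat\beta_n$ maximize $\sum_i\rho_i(\beta)$. The hypothesis is
$$H_0:g(\beta_0)=0,\qquad g:\mathcal B\to\mathbb R^q .$$
A problem satisfying $H_0$ is *regular* if the following conditions hold.

- **(R1)** $Q$ has a unique maximizer $\beta_0$, which is interior to $\mathcal B$. The map $g$ is continuous, and continuously differentiable near $\beta_0$. Its Jacobian $G$ at $\beta_0$ has rank $q$. Either $\mathcal B$ is compact, or $\mathcal B=\mathbb R^p$ with $\rho$ concave in $\beta$ and $g$ affine.
- **(R2)** On each compact subset of $\mathcal B$, $\rho(\cdot;z)$ has a Lipschitz constant $L(z)$ with $EL^2<\infty$. For almost every $z$, it is differentiable at $\beta_0$ with gradient $s(z)$.
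- **(R3)** $Q(\beta)=Q(\beta_0)-\frac12(\beta-\beta_0)^\top H(\beta-\beta_0)+o(|\beta-\beta_0|^2)$, where $H$ and $B=Ess^\top$ are positive definite.

Quantile regression is covered under its usual assumptions. Define
$$S=GH^{-1}G^\top,\qquad \Omega=GH^{-1}BH^{-1}G^\top,\qquad M=\Omega S^{-1},\qquad u_n=\sqrt n\,g(\widehat\beta_n).$$
The information equality $B=H$ gives $M=I$. Let $\mathcal P(\kappa,\nu)$ be the class of regular problems in which the ratio of the largest to the smallest eigenvalue is at most $\kappa$ for $M$ and at most $\nu$ for $S$.

A *local alternative* is a sequence of laws $P_{1/\sqrt n}$ along a path that is differentiable in quadratic mean at $P$. Under it $u_n\to_D\mathsf N_q(\delta,\Omega)$ for some $\delta$. Fix $\alpha\in(0,1)$ and let $c(\alpha)$ be the upper $\alpha$ quantile of $\chi^2_q$. The benchmark test rejects when
$$W_n=u_n^\top\Omega^{-1}u_n>c(\alpha).$$
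The *power loss* of a test is the supremum, over local alternatives, of the upper limit of the benchmark's power minus its own.

In smooth problems the Lagrange multiplier satisfies $\sqrt n\,\widetilde\lambda_n=S^{-1}u_n+o_P(1)$. The robust statistic of Crudu and Osorio (2020) is then
$$BF_1=\sqrt n\,\widetilde\lambda_n^\top M^{-1}u_n=W_n+o_P(1).$$
Their matrix-free statistic $BF_4$ replaces $M^{-1}$ by $I$. We shall replace it by a polynomial in $M$, which refits can evaluate.

For $t\in\mathbb R^q$, let $\widetilde\beta_n(t)$ maximize $\sum_i\rho_i(\beta)$ subject to $g(\beta)=(u_n-t)/\sqrt n$. Thus $\widetilde\beta_n(u_n)$ is the usual restricted estimator. Put
$$\Delta_i(t)=\rho_i(\widehat\beta_n)-\rho_i(\widetilde\beta_n(t)),\qquad D_n(t)=2\sum_i\Delta_i(t).$$
Let $\beta_n^\dagger(t)$ maximize the reweighted criterion $\sum_i\{1+\Delta_i(t)\}_+\,\rho_i(\beta)$, and put
$$M_n(t)=\sqrt n\,\{g(\beta_n^\dagger(t))-g(\widehat\beta_n)\}.$$
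Finally, for $j=1,\dots,q$, let $\beta_n^{(j)}$ maximize $\sum_i\rho_i(\beta)-\sqrt n\,g_j(\beta)$. Let $\widehat\Omega_n$ be the Gram matrix of the $q$ vectors $\big(\rho_i(\widehat\beta_n)-\rho_i(\beta_n^{(j)})\big)_{i\le n}$. All maximizers are taken to be measurable.

**Proposition 1.** *In a regular problem, under $H_0$ and under local alternatives, $\widehat\Omega_n\to_P\Omega$. Moreover, for every random sequence $t=O_P(1)$,*
$$D_n(t)=t^\top S^{-1}t+o_P(1),\qquad \sum_i\Delta_i(t)^2=t^\top S^{-1}\Omega S^{-1}t+o_P(1),\qquad M_n(t)=Mt+o_P(1).$$

*Proof.* See Appendix A.

This suggests a self-normalized statistic based on two fits and an exact version based on $q+1$ fits:
$$BF_S=\frac{D_n(u_n)^2}{\sum_i\Delta_i(u_n)^2},\qquad BF_E=u_n^\top\widehat\Omega_n^{-1}u_n .$$

**Proposition 2.** *Under the conditions of Proposition 1, $BF_E=W_n+o_P(1)$ and $BF_S\le W_n+o_P(1)$. If $\Omega$ is proportional to $S$, and in particular if $q=1$, then $BF_S=W_n+o_P(1)$.*

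*Proof.* See Appendix A.

**Remark 1.** $BF_S$ depends only on the criterion values at the restricted and unrestricted estimators. It is therefore exactly invariant to reparametrization and to the way $H_0$ is written, provided these estimators are unique.

Our main statistic is designed for many restrictions. Suppose that $M^{-1}$ is replaced by a polynomial with relative error $\theta$. The error in the statistic can be of order $\theta q$, while $\chi^2_q$ fluctuates on the scale $\sqrt q$. Under $H_0$, however, the error concentrates around a trace. One artificial Gaussian vector can estimate this trace and also bound the error that remains.

Choose $\kappa\ge1$, $\gamma\in(0,\alpha/4]$ and an odd integer $m$. Draw independent $\xi_0,\xi\sim\mathsf N_q(0,I)$. For a polynomial $f$, let $f(M_n)t$ denote the result of Horner's rule with $M_n(\cdot)$ in place of multiplication by $M$. With $T_m$ the Chebyshev polynomial of degree $m$, set
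$$b=8\left(\frac{|M_n^m\xi_0|}{\sqrt q}\right)^{1/m},\qquad a=\frac b{16\kappa},\qquad r(x)=\frac{T_m\!\left(\frac{b+a-2x}{b-a}\right)}{T_m\!\left(\frac{b+a}{b-a}\right)},\qquad \pi(x)=\frac{1-r(x)}x .$$
Since $r(0)=1$, $\pi$ is a polynomial. Write $\langle u,t\rangle_n=\frac14\{D_n(u+t)-D_n(u-t)\}$, which approximates $u^\top S^{-1}t$. The randomized statistic is
$$BF_R=\langle u_n,\pi(M_n)u_n\rangle_n+\xi^\top r(M_n)\xi-12\gamma^{-3/2}\,|r(M_n)\xi| .$$
It takes at most $6m+1$ fits and uses no derivatives. We reject when $BF_R>c(\alpha-\gamma)$.

**Proposition 3.** *For any choice of $\kappa,\gamma,m$ as above, this test has asymptotic level at most $\alpha$ in every regular problem. There is a constant $C_0$, depending only on $\alpha$, with the following property. If $\nu\ge1$, $0<\varepsilon\le\frac12$, $\gamma=\alpha\varepsilon/8$ and*
$$m\ge C_0\sqrt\kappa\,\log(\nu/\varepsilon),$$
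*then the power loss is at most $\varepsilon$ throughout $\mathcal P(\kappa,\nu)$, for all $p$ and $q$.*

*Proof.* See Appendix B.

## 3. The number of fits

### 3.1. Setup

A test knows $n$, $\rho$, $g$ and $\mathcal B$. It may randomize and compute without limit, but it reaches the data only through adaptively chosen *calls* of two kinds.

1. A *fit* maximizes $\sum_iw_i\rho_i(\beta)-\lambda^\top g(\beta)+v^\top\beta$, with or without a constraint $g(\beta)=t$. The test chooses $\lambda,v,t$ and the nonnegative weights $w_i$, which are not all zero.
2. An *evaluation* takes a point $\beta$ chosen by the test.

Either call returns $\beta$, all the values $\rho_i(\beta)$, and all the gradients $\partial\rho_i(\beta)/\partial\beta$ that exist. The statistics of Section 2 use neither $v$ nor the gradients. Allowing them strengthens the lower bounds.

Let $K_q(\kappa,\nu,\varepsilon)$ be the least $k$ for which some test of $q$ restrictions, making at most $k$ calls for each $n$, has both of the following properties:

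- asymptotic level at most $\alpha$ in every regular problem;
- power loss at most $\varepsilon$ in every problem of $\mathcal P(\kappa,\nu)$.

**Theorem 4.** *There are positive constants $C$ and $\varepsilon_0$, depending only on $\alpha$, such that the following statements hold for every $\nu\ge1$.*

*(i) For every $q$, $K_q(1,\nu,0)\le2$. For every $q$ and every $\kappa>1$,*
$$q\le K_q(\kappa,\nu,0)\le q+1 .$$

*(ii) For every $q$, $\kappa\ge1$ and $0<\varepsilon\le\frac12$,*
$$K_q(\kappa,\nu,\varepsilon)\le\min\{q+1,\ C\sqrt\kappa\,\log(\nu/\varepsilon)\}.$$

*(iii) For $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and all $q\ge q_0(\alpha,\kappa,\varepsilon)$,*
$$K_q(\kappa,\nu,\varepsilon)\ge\tfrac1{20}\sqrt\kappa\,\log(1/\varepsilon).$$

*The lower bounds remain true if the level is required only on $\mathcal P(\kappa,1)$.*

*Proof.* See Appendix C.

### 3.2. Comments on the result

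For fixed $\nu$, $\kappa\ge2$ and small $\varepsilon$, the theorem gives
$$\sup_qK_q(\kappa,\nu,\varepsilon)\asymp\sqrt\kappa\,\log(1/\varepsilon).$$
Part (i) shows that, for $q\ge3$, no two-fit test can be both robust and fully efficient. Part (ii) shows that a bounded number of fits is still enough once a small loss is accepted. That number is governed by the degree of misspecification rather than by the size of the hypothesis.

The lower bounds come from concave quadratic criteria with Gaussian scores, so they are not caused by nonsmoothness. They hold even though one call reveals all the individual scores, and hence an estimate of $B$. The cost lies in learning how the nuisance parameters interact with the restrictions.

## 4. Concluding remarks

In regular i.i.d. M-estimation, refits can replace the sandwich matrix in a $BF$ test. We have found the number of calls needed for full efficiency to within one. We have also found its order for approximate efficiency with many well-conditioned restrictions.

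Several questions remain. We have not determined the order of $K_q$ for intermediate $q$, nor whether the dependence on $\nu$ is necessary. The lower bounds do not cover methods that compute a Hessian from the raw data or optimize a different criterion, such as a GMM criterion built from the scores. Our bounds are uniform in $p$ and $q$, but these dimensions do not grow with $n$. Finally, the constants in $BF_R$ were chosen for ease of proof, and we have not studied its finite sample behavior. For small $q$, $BF_S$ and $BF_E$ need fewer fits.

## Appendix A. Proofs of Propositions 1 and 2

By contiguity it suffices to work under $P$. Put $h=\sqrt n(\beta-\beta_0)$, $s_i=s(z_i)$, $\psi_n=n^{-1/2}\sum_is_i$ and $e_i(h)=\rho_i(\beta)-\rho_i(\beta_0)$. Uniformly over bounded sets of $h$,
$$\sum_ie_i(h)=h^\top\psi_n-\tfrac12h^\top Hh+o_P(1),\qquad \sum_i\{e_i(h)-s_i^\top h/\sqrt n\}^2=o_P(1).\tag{A.1}$$
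The first relation follows from (R3) and Lemma 19.31 of van der Vaart (1998). For the second, take the expectation of the supremum and use (R2) and dominated convergence.

Let $\mathcal B_0$ be $\mathcal B$ in the compact case, and the closed unit ball around $\beta_0$ otherwise. On $\mathcal B_0$ we have $E\sum_ie_i(h)\le-2c_0|h|^2$ for some $c_0>0$. The centered process has expected supremum $O(R)$ over $|h|\le R$, by the maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Markov's inequality on the shells $2^{j-1}<|h|\le2^j$ then gives
$$\sum_ie_i(h)\le-c_0|h|^2+O_P(1)\quad\text{uniformly on }\mathcal B_0.\tag{A.2}$$

Consider adding to the criterion a term that is bounded by $O_P(1)|h|$ on $\mathcal B_0$ and equals $v_n^\top h+o_P(1)$ uniformly on bounded sets, with $v_n=O_P(1)$. By (A.2), the maximizer over $\mathcal B_0$ has $h=O_P(1)$. By (A.1),
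$$h=H^{-1}(\psi_n+v_n)+o_P(1).\tag{A.3}$$
In the noncompact case, all the criteria used below are concave and all the feasible sets are convex. Maximizers that are interior to $\mathcal B_0$ are therefore the global ones.

Taking $v_n=0$ gives $\widehat h=H^{-1}\psi_n+o_P(1)$ and $u_n=G\widehat h+o_P(1)$. For $\beta_n^{(j)}$, $v_n$ is minus the $j$th column of $G^\top$. Then (A.3), the second relation in (A.1) and $n^{-1}\sum_is_is_i^\top\to_PB$ give $\widehat\Omega_n\to_P\Omega$.

For the restricted fit, the constraint reads $Gh=u_n-t+o(1)$ on bounded sets. By the implicit function theorem, every bounded solution of $Gh=u_n-t$ is within $o(1)$ of a feasible point. Hence (A.2) and (A.1) show that the restricted maximizer is $\widehat h-Jt+o_P(1)$, where $J=H^{-1}G^\top S^{-1}$. It follows that
$$D_n(t)=t^\top J^\top HJt+o_P(1),\qquad \sum_i\{\Delta_i(t)-s_i^\top Jt/\sqrt n\}^2=o_P(1).$$
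Since $J^\top HJ=S^{-1}$ and $J^\top BJ=S^{-1}\Omega S^{-1}$, this proves the first two expansions. It also shows that $\max_i|\Delta_i(t)|=o_P(1)$, so the weights are positive with probability tending to one.

Reweighting adds the term $\sum_i\Delta_i(t)e_i(h)$. By the Cauchy–Schwarz inequality, this term is bounded by $O_P(1)|h|$ on $\mathcal B_0$ and equals $(BJt)^\top h+o_P(1)$ on bounded sets. By (A.3), $M_n(t)=GH^{-1}BJt+o_P(1)=Mt+o_P(1)$. This proves Proposition 1.

The claim about $BF_E$ is now immediate. Since the limit of $u_n$ is almost surely nonzero,
$$BF_S=\frac{(u_n^\top S^{-1}u_n)^2}{u_n^\top S^{-1}\Omega S^{-1}u_n}+o_P(1).$$
By the Cauchy–Schwarz inequality the ratio is at most $W_n$, with equality if $\Omega$ is proportional to $S$. ∎

## Appendix B. Proof of Proposition 3

Let $\overline M=S^{-1/2}\Omega S^{-1/2}$, with eigenvalues $x_1,\dots,x_q$. Then $M=S^{1/2}\overline MS^{-1/2}$. By Proposition 1, $BF_R$ converges in law to
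$$X=W-y^\top Ry+\xi^\top r(M)\xi-12\gamma^{-3/2}|r(M)\xi| .$$
Here $y=\overline M^{-1/2}S^{-1/2}u$ with $u\sim\mathsf N_q(\delta,\Omega)$, $W=|y|^2$ and $R=r(\overline M)$, and $b$ is computed with $M$ in place of $M_n$. The vector $y$ has identity covariance, and $y,\xi,\xi_0$ are independent. By the portmanteau theorem it suffices to study $X$.

We use two elementary facts about the Frobenius norm. First, for every polynomial $f$,
$$\|f(\overline M)\|_F^2=\operatorname{tr}\{f(M)^2\}\le\|f(M)\|_F^2 .\tag{B.1}$$
Second, for every square matrix $V\ne0$ and every $\eta>0$,
$$\operatorname{Var}(\xi^\top V\xi)\le2\|V\|_F^2,\qquad P(|V\xi|\le\eta\|V\|_F)\le2\eta .\tag{B.2}$$
For the last inequality, normalize $\|V\|_F=1$. Then $Ee^{-t|V\xi|^2}\le(1+2t)^{-1/2}$, and Markov's inequality with $t=1/(2\eta^2)$ gives the bound $\sqrt e\,\eta$.

**Level.** Let $\delta=0$, condition on $\xi_0$ and put $F=\|r(M)\|_F$. If $F=0$, then $X=W$. Otherwise, $\xi^\top r(M)\xi-y^\top Ry$ has mean zero and variance at most $4F^2$. It exceeds $3\gamma^{-1/2}F$ with probability at most $4\gamma/9$. Also, $|r(M)\xi|\le\gamma F/4$ has probability at most $\gamma/2$. Outside these two events $X\le W$. Hence
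$$P\{X\ge c(\alpha-\gamma)\}\le(\alpha-\gamma)+\gamma=\alpha .$$

**Power.** Take a problem in $\mathcal P(\kappa,\nu)$ and any $\delta$. Put
$$\theta=1\Big/T_m\!\left(\frac{16\kappa+1}{16\kappa-1}\right)\le2e^{-m/(2\sqrt\kappa)} .$$
On $[a,b]$ we have $|r|\le\theta$. For $x>b$ we have $r(x)<0$, because $m$ is odd. There also $|r(x)|\le\theta(8x/b)^m$, because $|T_m(t)|\le(2|t|)^m$ for $|t|\ge1$. Thus
$$r(x)\le\theta,\qquad r(x)^2\le\theta^2\{1+(8x/b)^{2m}\}\qquad(x\ge a).\tag{B.3}$$

With probability at least $1-3\gamma$, both $|\xi_0|\le\sqrt q/\gamma$ and $|M^m\xi_0|\ge\gamma\|M^m\|_F$. Condition on such a $\xi_0$, and take $C_0$ large enough that $2^m\ge\sqrt\nu/\gamma$. Since $\|M^m\|\le\sqrt\nu\,\max_ix_i^m$, we get $b\le16\max_ix_i$, and hence $a\le\min_ix_i$. By (B.1),
$$\sum_i(8x_i/b)^{2m}=\frac{q\,\|\overline M^m\|_F^2}{|M^m\xi_0|^2}\le\frac q{\gamma^2}.$$
So (B.3) shows that $\theta I-R$ is positive semidefinite and that $\|R\|_F\le2\theta\sqrt q/\gamma$. Consequently, both $\|\theta I-R\|_F$ and $\|r(M)\|_F$ are at most
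$$F_*=3\theta\sqrt{\nu q}/\gamma .$$

Anderson's (1955) inequality states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence $y^\top(\theta I-R)y$ is stochastically smallest when $\delta=0$. By this fact and the inequalities of Chebyshev and Markov, each of the following fails with probability at most $2\gamma^2\le\gamma$:
$$y^\top(\theta I-R)y\ge\theta q-\operatorname{tr}R-F_*/\gamma,\qquad \xi^\top r(M)\xi\ge\operatorname{tr}R-F_*/\gamma,\qquad |r(M)\xi|\le F_*/\gamma .$$
The traces cancel. With probability at least $1-6\gamma$, therefore,
$$X\ge(1-\theta)W+\theta q-42\,\theta\gamma^{-7/2}\sqrt{\nu q}.\tag{B.4}$$

Put $c_1=c(\alpha-\gamma)$ and $c_2=c(\alpha-2\gamma)$. Chebyshev's inequality gives $c_2-q\le2\sqrt{q/\alpha}$. On $[c(\alpha),\infty)$ the $\chi^2_q$ density is at most $C_1/\sqrt q$, where $C_1$ depends only on $\alpha$. Hence $c_2-c_1\ge\gamma\sqrt q/C_1$. For $C_0$ large enough,
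$$\theta\,\big(2\alpha^{-1/2}+42\gamma^{-7/2}\sqrt\nu\big)<\gamma/C_1 .$$
Then (B.4) and $W>c_2$ together imply $X>c_1$.

The noncentral chi-square law has an increasing likelihood ratio with respect to the central one. Hence $P(W>c_2)\ge(1-2\gamma/\alpha)P\{W>c(\alpha)\}$. The power loss is at most $2\gamma/\alpha+6\gamma\le\varepsilon$. ∎

## Appendix C. Proof of Theorem 4

The upper bounds follow from Propositions 2 and 3. We prove the lower bounds.

### C.1. Reduction to matrix-vector products

Let $\beta=(\beta_1,\beta_2)\in\mathbb R^q\times\mathbb R^d$ and $g(\beta)=\beta_1$. An observation is $z=(x,\Gamma)$, where the $d\times q$ matrix $\Gamma$ is the same for all observations and $\|\Gamma\|^2\le\kappa-1$. Take
$$\rho(\beta;z)=x^\top\beta-\tfrac12|\beta_1|^2-\tfrac12|\beta_2+\Gamma\beta_1|^2,\qquad x\sim\mathsf N\big((\Gamma^\top\vartheta+\delta/\sqrt n,\ \vartheta),\,I\big).$$
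For $\delta=0$ this problem lies in $\mathcal P(\kappa,1)$, with $S=I$ and $\Omega=I+\Gamma^\top\Gamma$. Each fixed $\delta$ gives a local alternative, and
$$u=u_n=\sqrt n\,(\bar x_1-\Gamma^\top\bar x_2)\sim\mathsf N_q(\delta,\Omega).$$

Fix a prior on $(\Gamma,\delta)$. Let $P_1$ be the resulting law of $(\Gamma,u)$, and let $P_0$ be the law obtained when $\delta$ is replaced by zero. Write $W=u^\top\Omega^{-1}u$. We call $\Gamma v$ a *right product* and $\Gamma^\top v$ a *left product*.

**Lemma 5.** *Suppose that a test with $k$ calls has asymptotic level at most $\alpha$ and power loss at most $\varepsilon$ on $\mathcal P(\kappa,1)$. Then there are randomized tests $\phi_n$ that see only $u$, $k$ adaptive right products and $k+1$ adaptive left products, and that satisfy*
$$\limsup_nE_0\phi_n\le\alpha,\qquad \liminf_nE_1\phi_n\ge P_1\{W>c(\alpha)\}-\varepsilon .$$

*Proof.* Draw $\vartheta\sim\mathsf N_d(0,I)$ independently. By Fatou's lemma, the averaged rejection probabilities of the given test satisfy the two inequalities.

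Given $\Gamma$, $\delta$ and the sampling errors, $u$ is fixed and $\bar x_2$ is a standard normal vector shifted by $O_P(n^{-1/2})$. Up to $o(1)$ in total variation, we may therefore draw $\bar x_2$ from $\mathsf N_d(0,I)$ independently of $(\Gamma,u)$. The centered observations are independent of these variables and have a known law. One left product gives $\bar x_1=\Gamma^\top\bar x_2+u/\sqrt n$. Thus all the $x$-components of the data can be simulated.

A fit maximizes $v^\top\beta-\frac12\beta^\top H\beta$ for a known $v=(v_1,v_2)$. Its solution has $\beta_1=v_1-\Gamma^\top v_2$, or $\beta_1=t$ if the fit is restricted, and $\beta_2=v_2-\Gamma\beta_1$. At any point, the values and gradients are determined by the simulated data, $\beta$ and
$$H\beta=\big(\beta_1+\Gamma^\top(\beta_2+\Gamma\beta_1),\ \beta_2+\Gamma\beta_1\big).$$
At a fit, $\beta_2+\Gamma\beta_1=v_2$. So a call of either kind costs one product on each side. ∎

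### C.2. The lower bound in (i)

Suppose that $k\le q-1$ and $\varepsilon=0$. Take $d=q+1$ and $\mathcal O=\{\Gamma:\|\Gamma\|<\sqrt{\kappa-1}\}$. Give $\Gamma$ a density proportional to $(\sqrt{\kappa-1}-\|\Gamma\|)_+$, and let $\delta\mid\Gamma\sim\mathsf N_q(0,\Omega)$.

The densities $p_0,p_1$ of $P_0,P_1$ have ratio $p_1/p_0=2^{-q/2}e^{W/4}$ on $\mathcal O$. Let $\ell$ be the value of this ratio at $W=c(\alpha)$, and put $f_\pm=(p_1-\ell p_0)_\pm$. For any test $\phi$,
$$\int\{(1-\phi)f_++\phi f_-\}=P_1\{W>c(\alpha)\}-E_1\phi+\ell(E_0\phi-\alpha).\tag{C.1}$$
By Lemma 5, this tends to zero along $\phi_n$. We show that it is bounded away from zero over all tests that make $q-1$ right and $q$ left products. We may assume that all these products are made, each with a unit vector orthogonal to the earlier ones on the same side.

Fix $u$. A *state* consists of the spans $\mathcal R\subsetneq\mathbb R^q$ and $\mathcal L\subsetneq\mathbb R^{q+1}$ of the right and left queries made so far, together with the fiber of matrices that agree with the answers. The fiber has the form $\Gamma+\mathcal D$, where
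$$\mathcal D=\{Z:Z\mathcal R=0,\ Z^\top\mathcal L=0\}.$$

Define a value $V$ by backward recursion. At a final state, $V$ is the smaller of the integrals of $f_+$ and $f_-$ over the fiber. At an earlier state, a query reduces $\mathcal D$ to a subspace $\mathcal D'$. Integrate the value of the next state over the orthogonal complement of $\mathcal D'$ in $\mathcal D$, and let $V$ be the infimum of this integral over the admissible queries. By Fubini's theorem, (C.1) is at least the integral over $u$ of the initial value.

The functions $f_\pm$ are continuous and vanish for $\Gamma\notin\mathcal O$. The admissible queries form a compact set that varies continuously with $\mathcal R$ and $\mathcal L$. By induction, $V$ is continuous in $(u,\mathcal R,\mathcal L,\Gamma)$ for given dimensions, and each infimum is attained. It is therefore enough to show that the initial value is positive at one $u$.

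Put $v=\Omega^{-1}u$ and $w=\Gamma v$, viewed as functions of $\Gamma$. In a direction $Z$,
$$dv=-\Omega^{-1}(Z^\top w+\Gamma^\top Zv),\qquad dW=-2\,w^\top Zv .$$
Call a state *undecided* if its fiber contains a matrix $\Gamma\in\mathcal O$ with
$$W=c(\alpha),\qquad v\notin\mathcal R,\qquad w\notin\mathcal L .\tag{C.2}$$
At such a matrix, let $v_\perp$ and $w_\perp$ be the components orthogonal to $\mathcal R$ and $\mathcal L$. The direction $Z=w_\perp v_\perp^\top$ lies in $\mathcal D$ and has $dW\ne0$. So $\{W=c(\alpha)\}$ is locally a smooth hypersurface of the fiber, and $W-c(\alpha)$ takes both signs nearby. In particular, $V>0$ at every undecided final state.

We claim that, from an undecided state, every admissible query has an answer that leads to an undecided state.

Suppose that a right query enlarges $\mathcal R$ to $\mathcal R'$. If $v\notin\mathcal R'$, the same matrix satisfies (C.2). Otherwise, choose a nonzero $e\perp\mathcal R'$ and put $Z=w_\perp e^\top\in\mathcal D$. Then $Zv=0$, so
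$$dW=0,\qquad e^\top dv=-|w_\perp|^2\,e^\top\Omega^{-1}e\ne0 .$$
Move slightly along a curve in the hypersurface with tangent $Z$. This gives $v\notin\mathcal R'$ and keeps $w\notin\mathcal L$.

Suppose instead that a left query enlarges $\mathcal L$ to $\mathcal L'$. Only the case $w\in\mathcal L'$ needs attention. Choose a nonzero $e\perp\mathcal L'$ and put $Z=ev_\perp^\top\in\mathcal D$. Then $Z^\top w=0$, so
$$dW=0,\qquad e^\top dw=|v_\perp|^2\,e^\top(I+\Gamma\Gamma^\top)^{-1}e\ne0 .$$
The same argument applies, and the claim follows.

By backward induction and continuity, $V>0$ at every undecided state. Finally, take $\Gamma\in\mathcal O$ of rank $q$, and $u$ with $W=c(\alpha)$. The initial state is undecided at this $u$. This contradiction proves that $k\ge q$. ∎

### C.3. The lower bound in (iii)

The next lemma adapts the block Krylov simulation of Chewi et al. (2023) to an initial vector that depends on the matrix.

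**Lemma 6.** *Let $D$ be a symmetric $q\times q$ matrix and $u_0$ a random vector. Let $O$ be an independent Haar orthogonal matrix. A procedure observes $Ou_0$ and makes $N$ adaptive products with $ODO^\top$, where $q\ge3\cdot2^N$. Let $Y=(u_0,\zeta_1,\dots,\zeta_N)$, with independent standard normal vectors $\zeta_j$. Then the output of the procedure can be simulated from*
$$\mathcal G=(Y^\top D^iY)_{0\le i\le2N}$$
*by a randomization that does not depend on the law of $u_0$.*

*Proof.* We build orthonormal lists $a_1,a_2,\dots$ and $b_i=Oa_i$. To *insert* a vector means to append its normalized Gram–Schmidt residual, if nonzero, to the $a$-list, and to record the vector's coordinates in that list.

First insert $u_0$. In round $j$, append a unit vector to the $b$-list so that the $j$th query lies in the span of the list. If the query is already in the span, choose the new vector by a fixed rule. Then insert $Da_i$ for every $a_i$ listed at that point. The answer to the query is determined by the $b$-list and the recorded coordinates. The lists never have more than $3\cdot2^N$ members.

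Condition on $u_0$, the procedure's randomness and the current lists. Then $O$ is uniform among the orthogonal matrices that satisfy $Oa_i=b_i$. This follows by induction, because at each step one member of the new pair is a function of the conditioning variables. The other member is uniform on the unit sphere orthogonal to its own list.

Hence the vector $a_i$ created by the $j$th query can be generated by orthonormalizing $\zeta_j$, whatever the query is. After round $j$, the $a$-list then lies in the span of the columns of $Y,DY,\dots,D^jY$. All the recorded coordinates are obtained by Gram–Schmidt from the inner products in $\mathcal G$. The $b$-list and the answers can be generated from these coordinates and independent uniform draws. ∎

Fix $k$, and put $N=2k+1$ and $d=q$. Let $v_0,\dots,v_{N+1}$ be the extreme points of $T_{N+1}$, mapped affinely to $[1,\kappa]$. Let $l_j$ be the Lagrange basis polynomials at these points. The numbers $l_j(0)$ alternate in sign, so interpolating the Chebyshev polynomial gives
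$$\Lambda:=\sum_j|l_j(0)|=T_{N+1}\!\left(\frac{\kappa+1}{\kappa-1}\right).$$
Let $\mu$ be the symmetric law of $x$ under which $1+x^2$ equals $v_j$ with probability $|l_j(0)|/\Lambda$. These are the extrapolation weights of Hoel and Levine (1964).

For every polynomial $f$ of degree at most $2N$,
$$\int\{1-(1+x^2)f(x)\}^2\,d\mu\ge\Lambda^{-2}.\tag{C.3}$$
Indeed, by symmetry we may take $f$ even. The integrand is then $r(1+x^2)^2$, where $\deg r\le N+1$ and $r(0)=1$. Thus $1=\sum_jl_j(0)r(v_j)\le\Lambda\int|r(1+x^2)|\,d\mu$, and (C.3) follows from the Cauchy–Schwarz inequality.

Let $D$ be diagonal, with each atom $x$ of $\mu$ repeated $q_x$ times, where $q_x/q\to\mu(x)$ as $q\to\infty$. Use the prior
$$\Gamma=ODO^\top,\qquad \delta\mid\Gamma\sim\mathsf N_q(0,\tau\Omega),\qquad \tau=\sqrt{2/q}.$$
Under $P_1$, $W\sim(1+\tau)\chi_q^2$. The benchmark's power therefore tends to $\Phi(1-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

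Since $\Gamma$ is symmetric, Lemma 6 applies to the tests of Lemma 5. Here $u_0$ is centered normal, with covariance $I+D^2$ under $P_0$ and $(1+\tau)(I+D^2)$ under $P_1$. It remains to bound the power of tests based on $\mathcal G$.

For each atom $x$, take the corresponding $q_x$ rows of $Y$ and divide the first column by $\sqrt{1+x^2}$. Let $A_x$ be the Gram matrix of the resulting columns. Under $P_0$ the $A_x$ are independent standard Wishart matrices of order $N+1$, with $q_x$ degrees of freedom. Under $P_1$ their first rows and columns are multiplied by $\sqrt{1+\tau}$.

For fixed order, $(A_x-q_xI)/\sqrt{2q_x}$ converges in total variation under $P_0$ to a symmetric Gaussian matrix. The entries of the limit on and above the diagonal are independent and centered, and those on the diagonal have variance one (see, for example, Bubeck et al., 2016). The change under $P_1$ is an affine map that converges to a translation of the $(1,1)$ entry by $\sqrt{\mu(x)}$. Convergence in total variation therefore also holds under $P_1$, with this shift.

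Let $\eta_x$ be the standardized $(1,1)$ entry. The statistic $\mathcal G$ is a function of the remaining entries and of the sums
$$\sum_xx^i(1+x^2)\sqrt{q_x/q}\;\eta_x,\qquad 0\le i\le2N.$$
In the Gaussian limit, the remaining entries are independent of the $\eta_x$ and have the same law under both hypotheses. The coefficient vectors of the sums converge to linearly independent vectors, because $\mu$ has $2N+3$ atoms. By (C.3), the projection of the unit vector $(\sqrt{\mu(x)})_x$ on their span has squared length at most $1-\Lambda^{-2}$.

By the Neyman–Pearson lemma, level $\alpha$ tests based on $\mathcal G$ have power at most $\Phi(\sqrt{1-\Lambda^{-2}}-z_\alpha)+o(1)$ as $q\to\infty$. So if $k$ calls suffice for infinitely many $q$, Lemma 5 gives
$$\varepsilon\ge\Phi(1-z_\alpha)-\Phi\big(\sqrt{1-\Lambda^{-2}}-z_\alpha\big)\ge C_2\Lambda^{-2},\qquad C_2=\tfrac12\min_{0\le t\le1}\Phi'(t-z_\alpha).$$
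For $\kappa\ge2$,
$$\log\Lambda\le(N+1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac{5(k+1)}{\sqrt\kappa}.$$
Therefore $k\ge\frac1{10}\sqrt\kappa\,\log(C_2/\varepsilon)-1$. This is at least $\frac1{20}\sqrt\kappa\,\log(1/\varepsilon)$ once $\varepsilon\le\varepsilon_0(\alpha)$. Any smaller number of calls suffices for only finitely many $q$, which proves (iii). ∎

## References

Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society 6, 170–176.

Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B., 2020. The gradient complexity of linear regression. Conference on Learning Theory.

Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z., 2016. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms 49, 503–532.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S., 2023. Query lower bounds for log-concave sampling. IEEE Symposium on Foundations of Computer Science.

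Crudu, F., Osorio, F., 2020. Bilinear form test statistics for extremum estimation. Economics Letters 187, 108885.

Deng, Y., Wang, Y., Gu, Y., Wang, Y., Zeng, D., 2025. Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003.

Gárate, Á., Osorio, F., Crudu, F., 2026. An invariant modification of the bilinear form test. arXiv:2602.05592.

Hoel, P.G., Levine, A., 1964. Optimal spacing and weighting in polynomial prediction. Annals of Mathematical Statistics 35, 1553–1560.

Honoré, B.E., Hu, L., 2017. Poor (wo)man's bootstrap. Econometrica 85, 1277–1301.

Hutchinson, M.F., 1989. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Communications in Statistics – Simulation and Computation 18, 1059–1076.

Kallus, N., McInerney, J., 2022. The implicit delta method. Advances in Neural Information Processing Systems 35.

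Lam, H., 2022. A cheap bootstrap method for fast inference. arXiv:2202.00090.

Lemonte, A.J., 2013. On the gradient statistic under model misspecification. Statistics and Probability Letters 83, 390–398.

Shi, X., 2015. A nondegenerate Vuong test. Quantitative Economics 6, 85–121.

Terrell, G.R., 2002. The gradient statistic. Computing Science and Statistics 34, 206–215.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Vuong, Q.H., 1989. Likelihood ratio tests for model selection and non-nested hypotheses. Econometrica 57, 307–333.
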